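# The Memory Cost of Streamed Counting of Distinct Elements

Claude

*Autonomous unpublished manuscript*

## Lower Bounds on the Leading Constant

### ABSTRACT

Counting the distinct elements of a stream with relative standard error $\epsilon$ takes on the order of $\epsilon^{-2}$ bits, and practical sketches compete on the leading constant. The best published constant, about 1.63, is attained by a martingale estimator. It has been shown optimal only within a special family built from mergeable sketches.

This paper proves a lower bound for every area cutting process, that is, every streaming algorithm whose state is unchanged by duplicates. As $\epsilon\to0$, on a universe of at least $\epsilon^{-6}$ elements, such an algorithm needs

$$\left(\frac{\pi^2}{12\ln 2}-o(1)\right)\epsilon^{-2}\approx 1.186\,\epsilon^{-2}\ \text{bits}.$$

The bound allows order-dependent sketches, biased estimators, free hash functions and variable-length encodings. It follows from an inequality between the entropy of a sketch and the history of its uncut area. A second argument removes the assumption about duplicates: for small $\epsilon$ and a universe of at least $\epsilon^{-3}$ elements, every one-pass algorithm needs $\epsilon^{-2}/5$ bits. The exact optimal constants remain open.

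**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Probabilistic algorithms; E.4 [Coding and Information Theory]

**Keywords:** cardinality estimation, area cutting process, entropy, lower bounds

## 1. INTRODUCTION

A system that tracks distinct users or network flows may hold millions of sketches at once, so a constant factor in their size matters. The order of growth is settled. Relative error $\epsilon$ with failure probability $\delta$ costs $\Theta(\epsilon^{-2}\log(1/\delta))$ bits, plus a term for the universe size [1, 8, 9, 11]. These results do not say how much smaller the sketches used in practice could be.

Ting [16] and Cohen [5] showed that a running counter, the martingale estimator, can beat the best estimator computed from a final sketch. Ting also observed that every sketch which ignores duplicates is an area cutting process, and regarded the search for an optimal method as open because of the constants. Pettie, Wang and Yin [15] measured methods by their memory-variance product, the number of bits times the relative variance. They obtained a limiting product of about 1.63 from an entropy-coded Flajolet–Martin sketch, a design studied experimentally by Lang [12]. They proved this optimal among martingale estimators on *linearizable* sketches, a subclass of the mergeable ones [14]. Their bound leaves open whether some other way of cutting area could do far better.

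This paper shows that none can. On a large universe and as $\epsilon\to0$, every area cutting process with every estimator has product at least $\pi^2/(12\ln2)\approx1.186$. The value 1.63 is therefore within a factor of 1.38 of the best possible for this whole class. The same method gives an explicit constant for confidence guarantees with $\delta\to0$.

The main idea is to charge the current sketch for each earlier element. A sketch that has seen $x$ can never again leave $x$ uncut. The information this reveals depends on how likely $x$ was to remain uncut, as judged when it arrived. Summing these charges and averaging over scales produces the series $\sum_k k^{-2}$.

Algorithms that react to duplicates, for example by counting the length of the stream, need a different argument. For them we prove a product of at least $1/5$, again for small $\epsilon$ and a large universe.

Section 2 fixes the model, Section 3 states the results, and Section 4 relates them to existing work. Section 5 proves the entropy inequality, and Section 6 converts it into error bounds. Section 7 treats arbitrary streaming algorithms.

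## 2. PROBABILISTIC COUNTING

A stream $x_1,x_2,\ldots$ has elements in the universe $[N]$, and $n$ denotes its number of distinct elements. An *algorithm* has free access to a random object $\omega$, independent of the stream, which holds all of its hash functions. It keeps a state $\sigma_t$ from a countable set. The initial state is a function of $\omega$. The next state is drawn from a distribution determined by $\omega$, $\sigma_t$ and $x_{t+1}$. The estimate $\hat n$ is a function of $\omega$ and the final state. Any running counter is part of the state.

The algorithm *uses $S$ bits* if, for each $\omega$, its states have a prefix-free encoding, and on every stream the final state has expected length at most $S$. This includes every algorithm with at most $2^S$ states. We may assume $S\ge2$, and we put $B=S\ln2\geq 1$. Entropy is measured in nats. The only fact about space that we use is that, for any random stream independent of $\omega$,

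$$H(\text{final state}\mid\omega)\le B. \tag{1}$$

The algorithm *has relative error $\epsilon$* if $\mathbb E(\hat n-n)^2\le\epsilon^2n^2$ on every stream.

| Symbol | Description |
|---|---|
| $N$, $n$ | Universe size, true cardinality |
| $S$, $B$ | Space in bits, space in nats |
| $F(\sigma)$ | Uncut elements in state $\sigma$ |
| $q(\sigma)$ | Uncut area, the fraction of $[N]$ lying in $F(\sigma)$ |
| $a_t$ | $\mathbb E\,q(\sigma_t)$ on independent uniform elements |

Table 1: Table of symbols

### 2.1 Cut and uncut elements

Fix $\omega$. Call $x$ *cut* in state $\sigma$ if some stream containing $x$ reaches $\sigma$ with positive probability. Let $F(\sigma)$ be the set of uncut elements. For every algorithm, the definition gives, almost surely,

$$F(\sigma_{t+1})\subseteq F(\sigma_t)\setminus\{x_{t+1}\}. \tag{2}$$

In particular $a_t$ is nonincreasing.

An algorithm is an *area cutting process* if an element that has already occurred never changes its state. In such a process a cut element leaves the state unchanged, since it would be a duplicate on some stream reaching that state. An uncut element changes the state by (2), and we call that event a *cut*. Thus $q(\sigma)$ is exactly the probability that a uniform element modifies the sketch, as in [16].

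## 3. OPTIMALITY

THEOREM 1. *Let $\epsilon\to0$ and $N\ge\epsilon^{-6}$. Every area cutting process with relative error $\epsilon$ uses*

$$S\ge\left(\frac{\pi^2}{12\ln2}-o(1)\right)\epsilon^{-2}\quad\text{bits.}$$

THEOREM 2. *Let $\epsilon\to0$, $\delta\to0$ and $N\ge\epsilon^{-6}\ln(1/\delta)$. Every area cutting process with $P(|\hat n-n|>\epsilon n)\le\delta$ on every stream uses*

$$S\ge\left(\frac{\pi^2}{6}-o(1)\right)\epsilon^{-2}\log_2(1/\delta)\quad\text{bits.}$$

THEOREM 3. *For all sufficiently small $\epsilon$ and all $N\ge\epsilon^{-3}$, every algorithm with relative error $\epsilon$ uses $S\ge\epsilon^{-2}/5$ bits.*

The $o(1)$ terms, and the threshold in Theorem 3, do not depend on the algorithm or on $N$.

## 4. EXISTING METHODS AND LOWER BOUNDS

### 4.1 Sketches

Theorems 1 and 2 cover HyperLogLog, Min-count, linear probabilistic counting, adaptive sampling and Discrete Max-count, with or without a martingale counter. They also cover the S-bitmap [4], whose sketch depends on the order of the stream. Table 2 compares the bounds with the products reported in [15].

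| Method or class | Memory-variance product |
|---|---|
| Streaming Min-count, 64-bit universe | 32 |
| Streaming HyperLogLog, 64-bit universe | 4.16 |
| Martingale Curtain | 2.31 |
| Martingale Fishmonger | 1.63 |
| Every area cutting process (Theorem 1) | $\ge1.186$ |
| Every streaming algorithm (Theorem 3) | $\ge0.2$ |

Table 2: Limiting memory-variance products

### 4.2 Related arguments

The constant-level lower bounds of [14, 15], and the fixed-capacity bounds of Jiang, Wang and Yao [10], concern linearizable sketches. We know of no earlier bound with an explicit leading constant for all area cutting processes, other than those implied by communication complexity.

The cut elements form an approximate membership filter. Carter et al. [3] gave the counting bound for static filters. Lovett and Porat [13] showed that a filter built by insertions must use a constant factor more space at a constant error rate. Their result is the closest precedent for Section 5. Summing the information that a later state holds about each earlier input is also the approach of Braverman, Garg and Woodruff [2] to the coin problem.

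Section 6.1 uses Ting's geometric prior and posterior [16]. For unbiased estimators, the corresponding relation between variance and area appears in [15].

Hadar, Liu, Polyanskiy and Shayevitz [7] showed that two parties exchanging $k$ bits can estimate the correlation $\rho$ of random bit pairs with optimal mean squared error $(1+o(1))/(2k\ln2)$. The union of the corresponding sets has density $(3-\rho)/4$, so near $\rho=0$ their result corresponds to a product of $1/(18\ln2)\approx0.08$. Section 7 extends their Fisher information approach to a stream of many rounds and borrows their use of shared randomness to shift the parameter.

## 5. AREA CUTTING PROCESSES: AN ENTROPY INEQUALITY

The results of this section hold for every algorithm. The elements $x_1,x_2,\ldots$ are independent and uniform on $[N]$.

For $0\le b\le a$ define

$$\Phi(a,b)=-a\ln\left(1-\frac ba\right)=\sum_{k\ge1}\frac{b^k}{k\,a^{k-1}},$$

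with $\Phi(0,0)=0$ and $\Phi(a,a)=\infty$ for $a>0$. The series shows that $\Phi$ is homogeneous of degree one, nonincreasing in $a$, and at least $b$. Hölder's inequality, applied to each term, gives

$$\int\Phi(a,b)\ \ge\ \Phi\left(\int a,\int b\right) \tag{3}$$

for integrable functions $0\le b\le a$ on any measure space.

### 5.1 Entropy and the history of the area

THEOREM 4. *For every algorithm and every $t\ge1$,*

$$H(\sigma_t\mid\omega)\ \ge\ \sum_{s=0}^{t-1}\Phi(a_s,a_t). \tag{4}$$

PROOF. Let $\mathcal H_s$ consist of $\omega$ and the elements and states up to time $s$. By the chain rule,

$$H(\sigma_t\mid\omega)\ \ge\ \sum_{s<t}I(\sigma_t;x_{s+1},\sigma_{s+1}\mid\mathcal H_s)\ \ge\ \sum_{s<t}I(\sigma_t;x_{s+1}\mid\mathcal H_s).$$

Fix $s<t$ and condition on $\mathcal H_s$. Let $P$ be the law of $\sigma_t$, and let $P_x$ be its law given also $x_{s+1}=x$. The mutual information is the average over $x\in[N]$ of $\mathrm{KL}(P_x\|P)$. Put

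$$g(x)=P\big(x\in F(\sigma_t)\big).$$

By (2), $P_x$ is supported on the states in which $x$ is cut. These have $P$-probability $1-g(x)$, so

$$\mathrm{KL}(P_x\|P)\ge-\ln(1-g(x)).$$

Also by (2), $g(x)=0$ unless $x\in F(\sigma_s)$. Hence the right side equals $\Phi\big(1\{x\in F(\sigma_s)\},g(x)\big)$.

Now average over $x$ and $\mathcal H_s$. The first argument has mean $a_s$ and the second has mean $a_t$. By (3), $I(\sigma_t;x_{s+1}\mid\mathcal H_s)\ge\Phi(a_s,a_t)$. □

Since $\Phi(a,b)\ge b$, equations (1) and (4) imply

$$a_t\le B/t. \tag{5}$$

This estimate alone would give $1/(2\ln2)\approx0.72$ in Theorem 1. The remaining terms of the series measure the cost of building the sketch one element at a time.

### 5.2 Linear probabilistic counting

Inequality (4) is asymptotically an equality for a bitmap with $m$ equally likely bits. There $a_s=(1-1/m)^s$. Let $m\to\infty$ with $a_t\to p\in(0,1)$. With the substitution $v=a_t/a_s$, the right side of (4), divided by $m$, tends to

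$$p\int_p^1\frac{-\ln(1-v)}{v^2}\,dv=-p\ln p-(1-p)\ln(1-p).$$

This is the limiting entropy of one bit. Subadditivity of entropy gives the matching upper bound on the left side.

### 5.3 The number of cuts per bit

For an area cutting process, $a_t$ is the probability of a cut at step $t+1$. The next theorem says that, over a long range, $B$ nats support at most about $6B/\pi^2$ cuts per unit of $\ln t$.

THEOREM 5. *Let $1\le A<T$ and $\ell=\ln(T/A)$. For every algorithm using $S$ bits, as $\ell\to\infty$,*

$$\sum_{t\ge0}a_t\min\left\{1,\frac{t+1}{A},\frac Tt\right\}\ \le\ \left(\frac6{\pi^2}+o(1)\right)B\ell. \tag{6}$$

*Here $T/0=\infty$, and the $o(1)$ term depends only on $\ell$.*

PROOF. For real $t>0$ write $a(t)=a_{\lceil t\rceil}$, and put $W=\int_A^Ta(t)\,dt$. By (5), the terms of (6) with $t\le A$ or $t>T$ sum to $O(B)$. The other terms sum to at most $W+1$. It suffices to bound $W$. Since $1/2<6/\pi^2$, we may assume $W\ge B\ell/2$.

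Theorem 4 at time $\lceil t\rceil$ gives $B\ge\int_0^t\Phi(a_{\lfloor s\rfloor},a(t))\,ds$. Substituting $s=\rho t$,

$$\frac Bt\ \ge\ \int_0^1\Phi\big(a_{\lfloor\rho t\rfloor},a(t)\big)\,d\rho.$$

Integrate over $t\in[A,T]$ and apply (3) for each $\rho$:

$$B\ell\ \ge\ \int_0^1\Phi\left(\int_A^Ta_{\lfloor\rho t\rfloor}\,dt,\ W\right)d\rho. \tag{7}$$

The integral $\int_0^\infty(a_{\lfloor s\rfloor}-a(s))\,ds$ telescopes and is at most 1. Together with (5), this gives

$$\int_A^Ta_{\lfloor\rho t\rfloor}\,dt\ \le\ \frac1\rho\left(1+\int_{\rho A}^Ta(s)\,ds\right)\ \le\ \frac{1+B\ln(1/\rho)+W}{\rho}.$$

Because $B\ge1$ and $W\ge B\ell/2$, the last expression is at most $(W/\rho)\big(1+2\ell^{-1}\ln(e/\rho)\big)$. By the monotonicity and homogeneity of $\Phi$, (7) yields

$$\frac{B\ell}{W}\ \ge\ \int_0^1\Phi\left(\frac{1+2\ell^{-1}\ln(e/\rho)}{\rho},\ 1\right)d\rho.$$

The right side depends only on $\ell$. By monotone convergence it tends to

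$$\int_0^1\frac{-\ln(1-\rho)}{\rho}\,d\rho=\sum_{k\ge1}\frac1{k^2}=\frac{\pi^2}6.\qquad\square$$

## 6. FROM AREA TO ERROR

In this section the algorithm is an area cutting process. We show that accurate estimates force the left side of (6) to be large.

### 6.1 Bayesian approach

Let the stream consist of $\tau$ independent uniform elements, where $\tau$ is independent of everything else and

$$P(\tau=t)=\gamma(1-\gamma)^t,\qquad t\ge0.$$

THEOREM 6. *For every area cutting process and every $\gamma\in(0,1)$,*

$$\mathbb E(\hat n-\tau)^2\ \ge\ \sum_{t\ge0}\frac{(1-\gamma)^t}{a_t+\gamma}-\frac1\gamma.$$

PROOF. Reveal $\omega$ and the list $\sigma^{(0)},\ldots,\sigma^{(k)}$ of distinct states visited. This determines $\hat n$. Let $G_i$ be the number of elements that arrive in state $\sigma^{(i)}$ without changing it, so that $\tau=k+\sum_iG_i$. Put

$$r(\sigma)=(1-\gamma)(1-q(\sigma)),\qquad r_i=r(\sigma^{(i)}).$$

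Given $\omega$, the joint probability of the list and the values $G_i=j_i$ is $\prod_ir_i^{j_i}$ times a factor that does not involve the $j_i$. So, given the revealed data, the $G_i$ are independent geometric variables with means $r_i/(1-r_i)$ and variances $r_i/(1-r_i)^2$. Mean squared error is at least the expected conditional variance, whence

$$\mathbb E(\hat n-\tau)^2\ \ge\ \mathbb E\sum_i\frac{r_i}{(1-r_i)^2}\ =\ \mathbb E\sum_i\frac{G_i}{1-r_i}.$$

The last sum has one term $1/(1-r(\sigma_t))$ for each $t<\tau$ at which $x_{t+1}$ causes no cut. Its expectation is therefore

$$\sum_{t\ge0}(1-\gamma)^{t+1}\,\mathbb E\frac{1-q(\sigma_t)}{1-r(\sigma_t)}=\sum_{t\ge0}(1-\gamma)^t\left(\mathbb E\frac1{1-r(\sigma_t)}-1\right).$$

Finally $1-r(\sigma)\le q(\sigma)+\gamma$, and Jensen's inequality completes the proof. □

### 6.2 Mean squared error

PROOF OF THEOREM 1. Put $A=\epsilon^{-3}$ and $T=\epsilon^{-4}$, so that $\ell=\ln(1/\epsilon)$. Let $1/T\le\gamma\le1/A$. All estimates below are uniform over this range.

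The variable $\tau$ is stochastically dominated by an exponential of rate $\gamma$, so $\mathbb E\tau^j\le j!/\gamma^j$. The error guarantee gives $\mathbb E(\hat n-n)^2\le2\epsilon^2/\gamma^2$. Given $\tau$, the number $\tau-n$ of repeats is dominated by a binomial variable with mean at most $\tau^2/N$. Since $\gamma N\ge\epsilon^{-2}$,

$$\mathbb E(\tau-n)^2\le\frac2{\gamma^2N}+\frac{24}{\gamma^4N^2}=o(\epsilon^2/\gamma^2).$$

Also $1/\gamma=o(\epsilon^2/\gamma^2)$. The triangle inequality in $L^2$ and Theorem 6 now give

$$\sum_t\frac{(1-\gamma)^t}{a_t+\gamma}\le(2+o(1))\frac{\epsilon^2}{\gamma^2}. \tag{8}$$

By the Cauchy–Schwarz inequality,

$$\frac{(1-\gamma)^2}{\gamma^4}=\left(\sum_tt(1-\gamma)^t\right)^2\le\sum_t\frac{(1-\gamma)^t}{a_t+\gamma}\cdot\sum_tt^2(1-\gamma)^t(a_t+\gamma).$$

Substitute (8), and use $\gamma\sum_tt^2(1-\gamma)^t\le2/\gamma^2$ and $1-\gamma\le e^{-\gamma}$. The result is

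$$\sum_ta_t(\gamma t)^2e^{-\gamma t}\ \ge\ \frac{1-o(1)}{2\epsilon^2}.$$

Integrate this against $d\gamma/\gamma$ over $[1/T,1/A]$. The coefficient of $a_t$ becomes

$$\int_{t/T}^{t/A}ze^{-z}\,dz\ \le\ \min\left\{1,\frac tA,\frac Tt\right\},$$

where the last bound uses $(1+z)e^{-z}\le1/z$. Theorem 5 therefore gives

$$\left(\frac6{\pi^2}+o(1)\right)B\ell\ \ge\ \frac{(1-o(1))\,\ell}{2\epsilon^2}.$$

Since $B=S\ln2$, the theorem follows. □

### 6.3 High confidence

PROOF OF THEOREM 2. Put $\Lambda=\ln(1/\delta)$, $A=\Lambda\epsilon^{-3}$, $T=\Lambda\epsilon^{-4}$ and $\eta=\epsilon+\epsilon^{5/4}$. Fix $m\in[A,T]$ and let $b(s)=2\eta s/m$. Let uniform elements arrive by a Poisson process on $[0,m]$. Its rate is 1 under $P_0$ and $1\pm b(s)$ under $P_\pm$.

Under $P_\pm$ the stream length is Poisson with mean $(1\pm\eta)m$. The number of repeats among the first $2m$ elements is dominated by a binomial variable with mean at most $4\epsilon^2m$. Chernoff bounds give

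$$P_\pm\big(|n-(1\pm\eta)m|>\epsilon^{4/3}m\big)\le e^{-\Omega(\epsilon^{8/3}m)}\le\delta$$

for small $\epsilon$. Outside this event, an estimate within $\epsilon n$ of $n$ exceeds $m$ under $P_+$ and is below $m$ under $P_-$. Hence

$$P_+(\hat n\le m)+P_-(\hat n>m)\le4\delta. \tag{9}$$

Observe only $\omega$ and the path of the state in continuous time. Let $q_s$ be the area just before time $s$, and let $C_s$ count the cuts. Cuts occur at rate $q_s$ under $P_0$ and at rate $(1\pm b(s))q_s$ under $P_\pm$. The transition law at a cut is the same under all three measures. The likelihood ratios $L_\pm$ of the observation with respect to $P_0$ thus satisfy

$$\ln L_\pm=\int_0^m\ln(1\pm b)\,(dC_s-q_s\,ds)-\int_0^m\big(\pm b-\ln(1\pm b)\big)q_s\,ds.$$

Let $Q=\frac12\int_0^mb(s)^2\,\mathbb E_0q_s\,ds$. Under $P_0$ the first integral is a martingale integral with second moment $(2+O(\epsilon))Q$. For both signs, the second integral is at most $(1+O(\epsilon))\frac12\int_0^m b^2q_s\,ds$. By (9) and Jensen's inequality,

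$$4\delta\ \ge\ \mathbb E_0\min(L_+,L_-)\ \ge\ \exp\left(-(1+O(\epsilon))Q-O(\sqrt Q)\right).$$

As $\Lambda\to\infty$, this forces

$$Q=2\eta^2\int_0^m(s/m)^2\,\mathbb E_0q_s\,ds\ \ge\ (1-o(1))\Lambda.$$

Integrating against $dm/m$ over $[A,T]$ gives

$$\eta^2\int_0^\infty w(s)\,\mathbb E_0q_s\,ds\ge(1-o(1))\Lambda\ell,\qquad w(s)=\min\{1,s/A,T/s\}.$$

Now $\mathbb E_0q_s=\sum_ta_te^{-s}s^t/t!$. The integral therefore equals $\sum_ta_t\,\mathbb Ew(\Gamma_{t+1})$, where $\Gamma_{t+1}$ is a Gamma variable of shape $t+1$ and rate 1. Since $\mathbb E\Gamma_{t+1}=t+1$ and $\mathbb E\Gamma_{t+1}^{-1}=1/t$, this sum is at most the left side of (6). Theorem 5 gives $(6/\pi^2+o(1))\epsilon^2B\ge\Lambda$, which is the claim. □

## 7. ARBITRARY STREAMING ALGORITHMS

The streams of Section 6 are easy for an algorithm that counts their length. We now use streams with many duplicates, perturbed so that fresh elements become slightly more likely and repeats slightly less likely. Detecting the perturbation requires information about which elements have been seen.

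### 7.1 The input distribution

Use $U=\lceil\epsilon^{-3}\rceil$ elements and a fixed number $J\ge2$ of rounds. Each element has a pattern $(X_1,\ldots,X_J)\in\{0,1\}^J$. Round $j$ lists the elements with $X_j=1$ in increasing order. In this section $\sigma_j$ denotes the state after round $j$.

Under the base law $\mu_0$ the $X_j$ are independent Bernoulli($p$), where $(1-p)^J=4/7$. Let $V_j$ indicate that the element is absent from all rounds before $j$, and let $v_j=(1-p)^{j-1}$ be its mean. Define

$$h=\frac1J\sum_{j=1}^J(1-v_j)(V_j-v_j)(X_j-p),\qquad R=p\sum_{j=1}^J(1-v_j)^2.$$

Then $|h|\le1$ and $h$ has mean zero under $\mu_0$. So $\mu_\theta=(1+\theta h)\mu_0$ is a probability distribution for $0\le\theta\le1$. Give the $U$ elements independent patterns from $\mu_\theta$.

On the all-zero pattern, $h=-R/J$. The cardinality $n$ is therefore binomial with $U$ trials and success probability

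$$\frac37+\frac{4R}{7J}\,\theta. \tag{10}$$

### 7.2 Information in the final state

THEOREM 7. *For every algorithm using $S$ bits and every $0\le\theta<1$, the Fisher information about $\theta$ in $(\omega,\sigma_J)$ satisfies*

$$\mathcal I(\theta)\le\frac{RB}{2J^2(1-\theta)^2}.$$

PROOF. Fix $\theta$ and generate the input at a nearby parameter $\theta+z$ as follows. Independently mark each element with probability $\theta$. Draw the patterns of marked elements from $\mu_1$ and the others from $\big(1+\frac z{1-\theta}h\big)\mu_0$. The resulting mixture is $\mu_{\theta+z}$.

Let $\xi$ consist of $\omega$, the marked set and its patterns. Its law does not depend on $z$, and revealing it can only increase Fisher information. From now on take $z=0$, and let sums over $u$ range over unmarked elements. Put

$$\Psi_j=\frac1J\sum_{i\le j}\sum_u(1-v_i)(V_{i,u}-v_i)(X_{i,u}-p),\qquad Z_j=\mathbb E[\Psi_j\mid\xi,\sigma_j].$$

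The score of the full input is $\Psi_J/(1-\theta)$. Hence $\mathcal I(\theta)\le\mathbb EZ_J^2/(1-\theta)^2$.

Let $\pi_{j,u}=P(V_{j,u}=1\mid\xi,\sigma_{j-1})$, and let $\mathbf X_j$ be the input of round $j$. Given $\xi$, this input is independent of all earlier rounds and states. So

$$\mathbb E[\Psi_j\mid\xi,\sigma_{j-1},\mathbf X_j]=Z_{j-1}+\frac{1-v_j}J\sum_u(\pi_{j,u}-v_j)(X_{j,u}-p).$$

The state $\sigma_j$ is generated from $\xi$, $\sigma_{j-1}$, $\mathbf X_j$ and fresh coins. Thus $Z_j$ is the conditional expectation of this expression given $(\xi,\sigma_j)$. The terms in the expression are orthogonal, and therefore

$$\mathbb EZ_j^2\le\mathbb EZ_{j-1}^2+\frac{p(1-v_j)^2}{J^2}\,\mathbb E\sum_u(\pi_{j,u}-v_j)^2. \tag{11}$$

Given $\xi$, the bits $V_{j,u}$ are independent, so their mutual informations with $\sigma_{j-1}$ sum to at most its entropy. Pinsker's inequality and (1) give

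$$2\,\mathbb E\sum_u(\pi_{j,u}-v_j)^2\le H(\sigma_{j-1}\mid\xi)\le B.$$

Summing (11) from $Z_0=0$ yields $\mathbb EZ_J^2\le RB/(2J^2)$. □

### 7.3 The error bound

We use the van Trees inequality [6]. Suppose the likelihood is smooth and positive, and the prior has a smooth density $f$ on a compact interval which vanishes at the endpoints. Then every estimator satisfies

$$\mathbb E(\hat\theta-\theta)^2\ge\left(\mathbb E\,\mathcal I(\theta)+\int\frac{(f')^2}f\right)^{-1}.$$

Our likelihood, relative to $\theta=0$, is a polynomial in $\theta$ that is bounded above and away from zero on $[0,1/2]$, so the inequality applies.

PROOF OF THEOREM 3. Take $f(\theta)$ proportional to $\sin^2(\pi\theta/\sqrt\epsilon)$ on $[0,\sqrt\epsilon]$. Then $\int(f')^2/f=4\pi^2/\epsilon$. In view of (10), set

$$\hat\theta=\frac{7J}{4R}\left(\frac{\hat n}U-\frac37\right).$$

Uniformly on the support of the prior, $\hat n-n$ has $L^2$ norm at most $(3/7+o(1))\epsilon U$. The standard deviation of $n$ is at most $\sqrt U=o(\epsilon U)$. Therefore

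$$\mathbb E(\hat\theta-\theta)^2\le(1+o(1))\left(\frac{3J\epsilon}{4R}\right)^2.$$

Theorem 7 and the van Trees inequality give

$$(1+o(1))\frac{RB}{2J^2}+\frac{4\pi^2}\epsilon\ \ge\ (1-o(1))\frac{16R^2}{9J^2\epsilon^2}.$$

With $J$ fixed and $\epsilon\to0$, this says $S\epsilon^2\ge32R/(9\ln2)-o(1)$.

It remains to choose $J$. As $J\to\infty$,

$$R\to\int_0^{\ln(7/4)}(1-e^{-s})^2\,ds=\ln\frac74-\frac{51}{98}>0.0392.$$

For a large enough fixed $J$ we have $32R/(9\ln2)>0.201$, which proves the theorem. □

## 8. DISCUSSION AND FUTURE WORK

The bounds do not determine the optimal constant, and we do not claim that $\pi^2/(12\ln2)$ is attainable. Theorem 4 is sharp for a bitmap, whose area decays exponentially. The averaging in Theorem 5 is sharp when the area decays like $1/t$. To attain the constant, a single sketch would have to make both steps sharp. A better lower bound would follow from showing that these requirements conflict.

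The gap for arbitrary algorithms is wider. The proof of Theorem 3 uses a small universe that the algorithm knows in advance, so it does not charge for identifying elements within a large one. It also applies the memory bound separately at each round, and has no counterpart of the factor $\pi^2/6$. We do not know whether reacting to duplicates lowers the optimal memory-variance product.

## 9. CONCLUSION

The entropy of a sketch is bounded below by an explicit function of the history of its uncut area. This limits the number of cuts that a given memory can support, and the number of cuts limits the accuracy of any estimator for an area cutting process. On a large universe and as $\epsilon\to0$, every such process needs at least $1.186\,\epsilon^{-2}$ bits, so no method that ignores duplicates can improve on the product 1.63 by more than 28 percent. In the same regime, every one-pass algorithm needs at least $\epsilon^{-2}/5$ bits.
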